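\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[parfill]{parskip}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Multistage Portfolio Optimization: A Short Proof of Duality in Conic Market Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the duality theorem of Bassett and L\^e for vector-valued utility maximization in Kabanov's model with proportional transaction costs. The proof separates one convex set from the origin. It uses only concavity of the utilities and convexity of the set of attainable portfolios, and needs no earlier duality theorem, constraint qualification or no arbitrage condition.

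We also restore a term that is missing from the original dual objective. The term vanishes when the initial endowment is zero. For other endowments, the theorem can fail without it.
\end{abstract}

\section{Introduction}

The study of optimal investment under proportional transaction costs goes back to Magill and Constantinides \cite{MC}. In the conic model of Kabanov \cite{K}, positions are recorded in physical units and no asset is singled out as a numeraire. An agent with one utility function for each asset then faces a vector-valued problem, whose optimal value is a convex set.

Duality for this problem was developed for one period by Hamel and Wang \cite{HW}, and for finitely many periods by Bassett and L\^e \cite{BL}. The main result of \cite{BL} computes the set-valued Lagrange dual (Theorem 5.2 there) and asserts that the primal and dual values agree (Theorem 5.6 there). The equality is deduced from the strong duality theorem of Hamel and L\"ohne \cite{HL}, whose hypotheses take several steps to verify. The attainable set is shown to be closed. A strictly positive pricing functional is obtained from no arbitrage. This functional and the limits of marginal utility are used to show that the primal value is not the whole space. Finally, a Slater point is constructed.

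In this paper we dispense with the Hamel--L\"ohne theorem and with all four steps. Given a point outside the primal value, a single hyperplane supplies both the utility weights and the prices of a dual constraint that the point violates. The weights cannot all vanish, because utility is finite at every portfolio. The argument takes two paragraphs, and we include the few lines that prove the separation lemma it uses.

The tool is classical. Our separation is the one behind the theorem of the alternative of Fan, Glicksberg and Hoffman \cite{FGH}, in the form with linear equations found in \cite[Ch.~4]{Man}. The closest precedent in set optimization is Hamel's Fenchel--Rockafellar theorem \cite{H11}, proved by separation in a product space under an interior point condition. The other established method applies scalar duality to each scalarization, as in \cite{Sc}; see \cite[Section~3]{HS} for a comparison. Our contribution is to show that, for the portfolio problem, one separation can replace the entire chain of results above.

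The statement in \cite{BL} needs one correction. Its derivation treats the set of portfolios attainable from an endowment $x_0$ as a cone, although in general it is a translated cone. As a result, a term $-y^*(x_0)$ is lost, and the printed duality is false for some $x_0\ne0$. We prove the theorem for every $x_0$ with this term restored. For $x_0=0$ our statement is the printed one, under weaker hypotheses.

Sections 2 and 3 describe the market and the portfolio problem. Section 4 defines the dual and proves the separation lemma. Section 5 proves the main results, and then shows what the unused hypotheses add to them. Section 6 gives an example in which the endowment term is indispensable.

\section{Preliminaries}

\subsection{The Conic Market Model}

We use the model of \cite{K,S}, as in \cite{BL}. Let $\Omega$ be a finite probability space whose points have positive probability, with a filtration $(\cF_t)_{t=0}^T$ in which $\cF_0$ is trivial. Let $X$ be the space of $\cF_T$-measurable random vectors in $\R^d$. This is a Euclidean space, and we identify it with its dual through
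\[
y^*(x)=\E\langle y^*,x\rangle .
\]
Likewise, $z^*(z)=\langle z^*,z\rangle$ on $\R^d$. Vectors of $\R^d$ are regarded as constant elements of $X$ when needed.

\begin{definition}
A \emph{bid-ask process} is an adapted process of $d\times d$ matrices $(\pi_t^{ij})$ with $\pi_t^{ij}>0$, $\pi_t^{ii}=1$ and $\pi_t^{ij}\le\pi_t^{ik}\pi_t^{kj}$. Its \emph{solvency cone} $K_t$ is the convex cone generated by the unit vectors $e^i$ and the vectors $\pi_t^{ij}e^i-e^j$.
\end{definition}

The terminal portfolios attainable from zero, and from an endowment $x_0\in\R^d$, form the sets
\[
A_T=\Big\{-\sum_{t=0}^T k_t \;\Big|\; k_t \text{ is $\cF_t$-measurable and } k_t\in K_t\Big\},
\qquad A_T(x_0)=x_0+A_T .
\]
Since each $K_t$ is a convex cone, so is $A_T$. Hence $A_T(x_0)$ is nonempty and convex. The market satisfies \emph{no arbitrage} if $0$ is the only componentwise nonnegative element of $A_T$. For $A\subseteq X$ we write
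\[
A^+=\{y^*\in X \mid y^*(a)\ge0 \text{ for all } a\in A\}.
\]

\subsection{Set Optimization}

Optimal values are taken in the complete lattice
\[
\cG=\{A\subseteq\R^d \mid A=\cl\conv(A+\R^d_+)\},
\]
ordered by $\supseteq$; see \cite{HL}. We need only the definitions of its operations:
\[
\inf_j A_j=\cl\conv\bigcup_j A_j,\qquad
\sup_j A_j=\bigcap_j A_j,\qquad
A\oplus A'=\cl(A+A').
\]

\section{Problem Formulation}

Let $U(x)=(u_1(x_1),\dots,u_d(x_d))$, where each $u_i:\R\to\R$ is concave. For $x\in X$ put
\[
f(x)=\E[-U(x)],\qquad F(x)=f(x)+\R^d_+ .
\]
The components of $f$ are convex and finite on all of $X$. The portfolio problem is
\begin{equation}\tag{$\mathcal P$}\label{P}
\text{minimize } F(x)\quad\text{subject to } x\in B,
\end{equation}
with $B=A_T(x_0)$. Its value is $\overline p=\cl\conv\bigcup_{b\in B}F(b)$.

In \cite{BL} the market is also assumed to satisfy no arbitrage, and each $u_i$ is assumed to be strictly concave, strictly increasing and differentiable, with
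\begin{equation}\label{inada}
\lim_{s\to\infty}u_i'(s)=0,\qquad \lim_{s\to-\infty}u_i'(s)=\infty .
\end{equation}
We do not make these assumptions, except in Proposition \ref{prop:na}.

\section{Duality in Set Optimization}

We dualize \eqref{P} as in \cite{BL,HL}, writing the constraint as $0\in x-B$. The definition makes sense for any nonempty convex set $B\subseteq X$.

\begin{definition}
For $y^*\in X$ and $z^*\in\R^d_+\setminus\{0\}$, let $S_{(y^*,z^*)}(y)=\{z\in\R^d\mid y^*(y)\le z^*(z)\}$. The \emph{Lagrangian} and the \emph{dual objective} are
\[
l(x,y^*,z^*)=F(x)\oplus\inf_{b\in B}S_{(y^*,z^*)}(x-b),
\qquad
h(y^*,z^*)=\inf_{x\in X}l(x,y^*,z^*).
\]
The \emph{dual value} $\overline d$ is the supremum, that is, the intersection, of all the sets $h(y^*,z^*)$.
\end{definition}

The only fact from convex analysis that our main results require is the following standard one; see \cite[Ch.~3]{Man}.

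\begin{lemma}\label{lem:sep}
Let $M$ be a nonempty convex subset of a Euclidean space, with $0\notin M$. Then there is a unit vector $w$ such that $\langle w,m\rangle\ge0$ for all $m\in M$.
\end{lemma}

\begin{proof}
Given $m_1,\dots,m_k\in M$, let $c$ be a point of least norm in their convex hull. Then $c\ne0$. Differentiating $|c+t(m_j-c)|^2$ at $t=0$ gives $\langle c,m_j\rangle\ge|c|^2>0$ for each $j$. Thus the compact sets $\{w \mid |w|=1,\ \langle w,m\rangle\ge0\}$, $m\in M$, have the finite intersection property, and so they have a common point.
\end{proof}

\section{Duality in Portfolio Optimization}

We first identify the dual problem, and then prove that it has the same value as \eqref{P}.

\begin{theorem}\label{thm:dual}
For $B=A_T(x_0)$, the dual of \eqref{P} is
\begin{equation}\tag{$\mathcal D$}\label{D}
\sup\big\{h(y^*,z^*) \;\big|\; y^*\in(-A_T)^+,\ z^*\in\R^d_+\setminus\{0\}\big\}.
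\end{equation}
Here $h(y^*,z^*)=\R^d$ if $y^*\notin(-A_T)^+$, and otherwise
\begin{equation}\label{h1}
h(y^*,z^*)=\Big\{z \;\Big|\; \inf_{x\in X}\big[z^*(\E[-U(x)])+y^*(x)\big]-y^*(x_0)\le z^*(z)\Big\}.
\end{equation}
If $y^*\in(-A_T)^+$ and every $z_i^*$ is positive, then
\begin{equation}\label{h2}
h(y^*,z^*)=\Big\{z \;\Big|\; \E\Big[\sum_{i=1}^d z_i^*\,u_i^*\Big(\frac{y_i^*}{z_i^*}\Big)\Big]-y^*(x_0)\le z^*(z)\Big\},
\end{equation}
where $u_i^*(r)=\inf_{s\in\R}\,[rs-u_i(s)]$ is the concave conjugate of $u_i$.
\end{theorem}

The proof rests on a computation with parallel half-spaces.

\begin{lemma}\label{lem:h}
For any nonempty convex $B\subseteq X$, we have $h(y^*,z^*)=\{z\mid\varphi(y^*,z^*)\le z^*(z)\}$, where
\begin{equation}\label{phi}
\varphi(y^*,z^*)=\inf_{x\in X,\ b\in B}\big[z^*(f(x))+y^*(x-b)\big].
\end{equation}
\end{lemma}

\begin{proof}
For $\alpha\in[-\infty,\infty)$ let $H(\alpha)=\{z\mid\alpha\le z^*(z)\}$, so that $S_{(y^*,z^*)}(y)=H(y^*(y))$. Since $z^*\ne0$, we have $\inf_j H(\alpha_j)=H(\inf_j\alpha_j)$ for any nonempty family. Since $z^*\in\R^d_+$, we have $F(x)\oplus H(\alpha)=H(z^*(f(x))+\alpha)$. Substitute these two rules into the definitions of $l$ and $h$.
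\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dual}]
Because $A_T$ is a cone, the supremum of $y^*(b)$ over $b\in x_0+A_T$ is $y^*(x_0)$ if $y^*\in(-A_T)^+$, and $+\infty$ otherwise. Lemma \ref{lem:h} gives \eqref{h1} in the first case. In the second it gives $h=\R^d$, which does not affect the intersection. For \eqref{h2}, write
\[
z^*(f(x))+y^*(x)=\E\sum_{i=1}^d\big[y_i^*x_i-z_i^*u_i(x_i)\big].
\]
The right side is a finite sum over the assets and the atoms of $\cF_T$, and each term has its own real variable. Minimizing term by term gives \eqref{h2}.
\end{proof}

\begin{theorem}\label{thm:strong}
For any nonempty convex $B\subseteq X$, we have $\overline p=\overline d$. In particular, strong duality holds between \eqref{P} and \eqref{D} for every endowment $x_0$.
\end{theorem}

\begin{proof}
Taking $x=b$ in \eqref{phi} shows that $F(b)\subseteq h(y^*,z^*)$ for every $b\in B$. Each $h(y^*,z^*)$ is closed and convex, so $\overline p\subseteq\overline d$.

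Conversely, let $z\notin\overline p$. As $\overline p$ is closed, there is $z'\notin\overline p$ with $z'_i>z_i$ for all $i$. The set
\[
M=\{(x-b,\ v-z')\mid x\in X,\ v\in F(x),\ b\in B\}\subseteq X\times\R^d
\]
is convex, because $B$ and the components of $f$ are convex. It does not contain the origin, since that would mean $z'\in F(b)$ for some $b\in B$. By Lemma \ref{lem:sep}, there is $(y^*,z^*)\ne(0,0)$ such that
\begin{equation}\label{key}
z^*(v)+y^*(x-b)\ge z^*(z')\qquad\text{for all } x\in X,\ v\in F(x),\ b\in B .
\end{equation}
Letting $v_i\to\infty$ shows that $z_i^*\ge0$. If $z^*$ were zero, the choice $x=b-y^*$, $v=f(x)$ would give $-|y^*|^2\ge0$, and $y^*$ would be zero too. Hence $z^*\in\R^d_+\setminus\{0\}$. Now \eqref{key} with $v=f(x)$ gives
\[
\varphi(y^*,z^*)\ge z^*(z')>z^*(z).
\]
Thus $z\notin h(y^*,z^*)$, and so $z\notin\overline d$.
\end{proof}

This completes the proof of the main results.

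\begin{remark}\label{rem:printed}
The objective printed in \cite[Theorem 5.2]{BL} has $(-A_T(x_0))^+$ in place of $(-A_T)^+$ and omits $-y^*(x_0)$. By Lemma \ref{lem:h}, it is the dual objective for the convex cone generated by $A_T(x_0)$. Theorem \ref{thm:strong}, applied to that cone, shows that the printed duality holds exactly when passing from $A_T(x_0)$ to the cone leaves $\overline p$ unchanged. This covers $x_0=0$ and every other case in which $A_T(x_0)$ is a cone. For general $x_0$, our statement is equivalent to the printed one with zero endowment and the translated utilities $s\mapsto u_i((x_0)_i+s)$.
\end{remark}

The proof in \cite{BL} shows along the way that $\overline p\ne\R^d$. This is not part of either theorem, and it is here that the remaining hypotheses matter. We recover it below, together with a formula for the dual variables. The argument is independent of Lemma \ref{lem:sep}, so under the hypotheses of \cite{BL} it also gives $\overline d\subseteq\overline p$ with no separation at all. It combines a quadratic penalty, as in McShane \cite{McS}, with the use of marginal utility as a price, as in Rogers \cite{Rog} and, for conic markets, Hamel, Rudloff and Zhou \cite{HRZ}.

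\begin{proposition}\label{prop:na}
Let $B=A_T(x_0)$. Assume no arbitrage, and let each $u_i$ be differentiable and satisfy \eqref{inada}. Then $\overline p\ne\R^d$. Moreover, for each $z\in\R^d$ the function
\[
\Phi(x)=\tfrac12\sum_{i=1}^d\max\{f_i(x)-z_i,0\}^2
\]
has a minimizer $\hat x$ on $B$. Either $z\in F(\hat x)$, or $z\notin h(y^*,z^*)$ for
\[
z_i^*=\max\{f_i(\hat x)-z_i,0\},\qquad y_i^*=z_i^*\,u_i'(\hat x_i).
\]
\end{proposition}

\begin{proof}
Write $\|a\|=\E\sum_i|a_i|$, and let $a^-$ be the componentwise negative part. Since $\Omega$ is finite, the cone $A_T$ is finitely generated, and finitely generated cones are closed \cite[Theorem 19.1]{Roc}. No arbitrage and compactness of the unit sphere therefore give $\delta>0$ with $\|a^-\|\ge2\delta\|a\|$ on $A_T$. By \eqref{inada}, there is a constant $c$ such that $u_i((x_0)_i+s)\le c+\delta|s|-s^-$ for all $i$ and $s$. Hence
\[
\sum_i f_i(x_0+a)\ge\delta\|a\|-dc\qquad\text{for all } a\in A_T .
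\]
It follows that $\sum_i v_i\ge-dc$ for all $v\in\overline p$, so $\overline p\ne\R^d$. It also follows that $\Phi$ is coercive on the closed set $B$, so $\hat x$ exists.

The gradient of $\Phi$ at $\hat x$ is $-y^*$, so $y^*(\hat x-b)\ge0$ for all $b\in B$. The convex function $z^*(f(x))+y^*(x)$ has zero gradient at $\hat x$, and is therefore minimized there. Together these facts give
\[
\varphi(y^*,z^*)\ge z^*(f(\hat x))=z^*(z)+|z^*|^2 .
\]
If $z^*\ne0$, then $z\notin h(y^*,z^*)$. If $z^*=0$, then $z\in F(\hat x)$.
\end{proof}

\section{An Example}

We close by showing that the endowment term cannot be dropped. Let $\Omega$ be a single point, and take $d=2$, all $\pi_t^{ij}=1$, $u_1(s)=u_2(s)=-e^{-s}$ and $x_0=(1,1)$. Then
\[
A_T=\{x\mid x_1+x_2\le0\},\qquad A_T(x_0)=\{x\mid x_1+x_2\le2\},
\]
and all the hypotheses of \cite{BL} hold. The primal value is
\[
\overline p=\{z\in(0,\infty)^2\mid z_1z_2\ge e^{-2}\}.
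\]

Since $A_T(x_0)$ contains a neighborhood of the origin, $(-A_T(x_0))^+=\{0\}$. The dual value printed in \cite{BL} is therefore
\[
\bigcap_{z^*\in\R^2_+\setminus\{0\}}\{z\mid 0\le z^*(z)\}=\R^2_+\ne\overline p .
\]
Replacing $(-A_T(x_0))^+$ by $(-A_T)^+$ alone does not repair this. It gives the value for zero endowment, namely $\{z\in(0,\infty)^2\mid z_1z_2\ge1\}$.

In \eqref{D}, the feasible prices are $y^*=(\lambda,\lambda)$ with $\lambda\ge0$, and $u_i^*(r)=r-r\ln r$ for $r>0$. For positive $\lambda$, $z_1^*$ and $z_2^*$, formula \eqref{h2} becomes
\[
h(y^*,z^*)=\Big\{z \;\Big|\; \lambda\ln\frac{z_1^*z_2^*}{\lambda^2}\le z_1^*z_1+z_2^*z_2\Big\}.
\]
The left side of the inequality is largest at $\lambda=\sqrt{z_1^*z_2^*}/e$, where it equals $2\sqrt{z_1^*z_2^*}/e$. The resulting half-planes are bounded by the tangents to the positive branch of the hyperbola $z_1z_2=e^{-2}$, and their intersection is $\overline p$.

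\begin{thebibliography}{99}

\bibitem{BL} R. Bassett and K. L\^e. Multistage portfolio optimization: a duality result in conic market models. arXiv:1601.00712, 2016.

\bibitem{FGH} K. Fan, I. Glicksberg and A. J. Hoffman. Systems of inequalities involving convex functions. \emph{Proc. Amer. Math. Soc.} 8 (1957), 617--622.

\bibitem{H11} A. H. Hamel. A Fenchel--Rockafellar duality theorem for set-valued optimization. \emph{Optimization} 60 (2011), 1023--1043.

\bibitem{HL} A. H. Hamel and A. L\"ohne. Lagrange duality in set optimization. \emph{J. Optim. Theory Appl.} 161 (2014), 368--397.

\bibitem{HRZ} A. H. Hamel, B. Rudloff and Z. Zhou. Robust no arbitrage and the solvability of vector-valued utility maximization problems. arXiv:1909.00354, 2019.

\bibitem{HW} A. H. Hamel and S. Q. Wang. A set optimization approach to utility maximization under transaction costs. \emph{Decis. Econ. Finance} 40 (2017), 257--275.

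\bibitem{HS} F. Heyde and C. Schrage. Continuity of convex set-valued maps and a fundamental duality formula for set-valued optimization. arXiv:1112.1315, 2011.

\bibitem{K} Yu. M. Kabanov. Hedging and liquidation under transaction costs in currency markets. \emph{Finance Stoch.} 3 (1999), 237--248.

\bibitem{MC} M. J. P. Magill and G. M. Constantinides. Portfolio selection with transactions costs. \emph{J. Econom. Theory} 13 (1976), 245--263.

\bibitem{Man} O. L. Mangasarian. \emph{Nonlinear Programming}. McGraw-Hill, 1969.

\bibitem{McS} E. J. McShane. The Lagrange multiplier rule. \emph{Amer. Math. Monthly} 80 (1973), 922--925.

\bibitem{Roc} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Rog} L. C. G. Rogers. Equivalent martingale measures and no-arbitrage. \emph{Stochastics Stochastics Rep.} 51 (1994), 41--49.

\bibitem{S} W. Schachermayer. The fundamental theorem of asset pricing under proportional transaction costs in finite discrete time. \emph{Math. Finance} 14 (2004), 19--48.

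\bibitem{Sc} C. Schrage. Scalar representation and conjugation of set-valued functions. arXiv:1011.5860, 2010.

\end{thebibliography}

\end{document}
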